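# Decidable Causal Discovery under Unbounded Confounding

Claude

*Autonomous unpublished manuscript*

### The Topology of Ancestry in Linear and Additive Models with Arbitrarily Many Hidden Variables

**Abstract** A causal question is *decidable* if a consistent method can keep its chance of error below a prescribed level at every sample size. Genin and Mayo-Wilson state that the direction of causal ancestry is decidable in faithful linear models without Gaussian components, given densities and known bounds on the coefficients and on the number of hidden variables. That statement needs a further hypothesis: the noise terms of the observed variables must stay away from constants. We show that, with this necessary noise floor, both bounds and the densities can be dropped, and no moment condition is needed in their place. Gaussian components can be admitted below a threshold, which is sharp. For tails lighter than Poisson, we extend decidability to nonlinear additive noise models with arbitrary confounding, under a completeness condition that generalizes linear faithfulness. This extension fails at Poisson tails.

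**Keywords** Causal Discovery · Decidability · Progressive Solvability · Confounding · Gaussian Components · Additive Noise

## 1 Introduction: What Must Be Known about Hidden Variables?

Shimizu et al. [2006] proved that a linear acyclic model with independent non-Gaussian noise, a LiNGAM, is determined by its distribution when every variable is observed. With hidden variables less can be recovered, but under faithfulness the distribution still determines which observed variables are ancestors of which [Hoyer et al., 2008, Salehkaleybar et al., 2020].

Identifiability does not tell an investigator when a finite sample can be trusted. For that, one wants a method that may suspend judgement for a while, is unlikely to err at any sample size, and eventually gives the right answer. Genin and Mayo-Wilson [2020] showed that such decision procedures exist for unconfounded LiNGAMs. Genin [2021] showed that they do not exist once confounders are allowed. In response, Genin and Mayo-Wilson [2024] introduced *flamingo* models: faithful linear models in which no linear combination of noise terms has a nondegenerate Gaussian component. Their main result, Theorem 15, states that orientation is decidable for absolutely continuous flamingo models with at most $d$ variables and total effects smaller than $c$.

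We first show that this statement is false as it stands (Theorem 2). If the noise term of an observed variable can be almost constant, one confounder suffices to imitate the opposite orientation. A *noise floor* has to be added.

Our main result is that, with the floor, most of the other assumptions can go (Theorem 3). Ancestry is decidable with no bound on the number of hidden variables, no bound on the coefficients, and no densities or moments. Observed variables may have Gaussian components below an explicit threshold, and decidability can fail at the threshold itself. With light tails, linearity can go as well (Theorem 5), and the tail condition is sharp (Theorem 6).

**Table 1** Three Sets of Assumptions

| | Genin and Mayo-Wilson | Theorem 3 | Theorem 5 |
|---|---|---|---|
| Hidden variables | known bound | any finite number | arbitrary |
| Mechanisms | linear, known bound | linear | arbitrary, with additive noise |
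| Distributions | densities | unrestricted | lighter than Poisson |
| Gaussian components | none in any combination | below threshold in observed variables | as in Theorem 3 |
| No cancellation | faithfulness | faithfulness | completeness |
| Noise floor | omitted, but needed | assumed | assumed |

The main difficulty is removing the bound on hidden variables. With the bound, a sequence of rival models has a limiting mixing matrix, to which the uniqueness theorems of Kagan et al. [1973] can be applied. Without it, the limit may contain infinitely many sources whose directions accumulate anywhere, together with an infinitely divisible part. The theorems of Ramachandran [1967] and Ibragimov [2013] on infinite sums do not cover this situation, since they concern two independent linear forms and restrict their coefficients; Feldman [2026] reviews that literature. Theorem 4 supplies the result we need.

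Other recent work relaxes assumptions on confounding for different ends. Schkoda et al. [2024] and Cai and Hara [2026] estimate linear structure without being told the number of hidden variables, using higher cumulants. Tramontano et al. [2024] study the identification of linear coefficients under nonlinear confounding. Our concern is error control at every sample size.

Sections 2–4 give the success concepts, a topological criterion, and the models. Section 5 shows why the floor is needed. Sections 6 and 7 treat the linear and nonlinear cases.

## 2 Success Concepts: Mathematical Definitions

We use the framework of Genin and Mayo-Wilson [2024]. Each model $M$ in a class $\mathcal M$ has designated observed variables $O_1,\dots,O_p$, where $p\ge2$. Their law is $P_M$, and $P_M^{ij}$ is the law of $(O_i,O_j)$. Data are independent draws from $P_M$. Throughout, $0<\alpha<1$.

A **question** is a countable family of disjoint subsets of $\mathcal M$, called answers. A **method** maps each finite sample measurably to an answer or to suspension of judgement. At each sample size, the region producing any given output must have a Lebesgue-null boundary.

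A method is **consistent** if, in each model belonging to an answer, its chance of giving that answer tends to one. The question is **uniformly decidable** if this convergence can be made uniform over those models. It is **decidable** if, for every $\alpha$, some consistent method gives a false answer with probability at most $\alpha$ in each such model and at each sample size. It is **progressively solvable** if, for every $\alpha$, some consistent method's chance of giving the true answer never falls by as much as $\alpha$ from one sample size to any later one.

For $i\ne j$, write $i\rightsquigarrow j$ if $O_i$ is an ancestor of $O_j$. Let $R(M)$ be the set of such pairs $(i,j)$. We consider three questions.

- The **orientation question** has the answers $i\rightsquigarrow j$ and $j\rightsquigarrow i$.
- The **three-way question** adds the answer that neither holds.
- The **ancestry question** asks for the whole of $R(M)$.

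One construction will handle all three. An **$\alpha$-certifier** computes a set of pairs $\hat R_n$ from the first $n$ observations, subject to the same boundary condition, so that in every $M\in\mathcal M$:

**(C1)** with probability greater than $1-\alpha$, we have $\hat R_1\subseteq\hat R_2\subseteq\dots\subseteq R(M)$;

**(C2)** almost surely, $\hat R_n=R(M)$ for all large $n$.

Given a certifier, output the answer that $\hat R_n$ describes, and suspend judgement if it describes none. This is consistent by (C2). On the event in (C1), no false orientation is ever announced and no true answer is ever withdrawn. So if certifiers exist for all $\alpha$, orientation is decidable and the other two questions are progressively solvable.

## 3 Topology, Or: From Separation to Success

Write $\Rightarrow$ for weak convergence and $\mathrm{cl}$ for weak closure. The next theorem adapts the criteria of Genin and Kelly [2017] and Genin [2018] to certifiers and to laws without densities. Its concentration argument is the usual one for kernel distances [Gretton et al., 2012].

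**Theorem 1** *Let $\mathcal K$ be a nonempty set of laws on $\mathbb R^2$. Suppose that, for all $M\in\mathcal M$ and $i\neq j$,*

1. *if $i\not\rightsquigarrow j$, then $P_M^{ij}\in\mathcal K$;*
2. *if $i\rightsquigarrow j$, then $P_M^{ij}\notin\mathrm{cl}\,\mathcal K$.*

*Then there is an $\alpha$-certifier for every $\alpha$. It satisfies (C1) in every model obeying condition 1, whether or not that model belongs to $\mathcal M$.*

*Proof* Let $\mathrm{dist}(\mu,\nu)$ be the $L^2$ distance between characteristic functions, with respect to the standard Gaussian measure on $\mathbb R^2$. Convergence in this distance implies weak convergence. Indeed, along subsequences the characteristic functions converge almost everywhere, which gives tightness and identifies the limit. Hence $D=\mathrm{dist}(P_M^{ij},\mathcal K)$ is positive exactly when $i\rightsquigarrow j$.

Round the first $n$ observations of $(O_i,O_j)$ down to the grid $n^{-1}\mathbb Z^2$. Let $\mu_n$ be their empirical law, and put

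$$D_n=\mathrm{dist}(\mu_n,\mathcal K),\qquad r_n=\frac{3+\sqrt{2\log(4p^2n^2/\alpha)}}{\sqrt n}.$$

The sequence $r_n$ decreases to zero. Rounding moves the empirical law by at most $\sqrt2/n$. Before rounding, its distance from $P_M^{ij}$ has mean at most $n^{-1/2}$ and changes by at most $2/n$ when one observation changes. McDiarmid's inequality therefore gives

$$\Pr\{\mathrm{dist}(\mu_n,P_M^{ij})>r_n\}\le\alpha/(4p^2n^2).\tag{1}$$

Put $(i,j)$ in $\hat R_n$ if $D_n>r_n$ and $D_m>3r_m$ for some $m\le n$. This rule is constant on the cells of a locally finite partition into boxes, so it meets the boundary condition.

By (1), with probability greater than $1-\alpha$ we have $|D_n-D|\le r_n$ for all pairs and all $n$. On that event, $D_m>3r_m$ implies $D>2r_m$. Then $i\rightsquigarrow j$, and $D_n>r_n$ for every $n\ge m$. This proves (C1) using only condition 1. By Borel–Cantelli, almost surely $|D_n-D|\le r_n$ for all large $n$, which gives (C2). ∎

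Our negative results rest on a familiar observation.

**Lemma 1** *Suppose $P_{M_n}\Rightarrow P_M$ and $P_M$ is absolutely continuous. At each fixed sample size, the probability of each output of a method under $M_n$ converges to its probability under $M$. In particular, if the $M_n$ lie in one answer and $M$ in another, the question is not decidable.*

*Proof* Output regions are continuity sets for the product measures of $P_M$, so the portmanteau theorem applies. For the last claim, choose a sample size at which the method gives the answer containing $M$ with probability greater than $\alpha$ under $M$. ∎

## 4 Linear and Additive Causal Models

A **linear model** is a finite acyclic system $\mathbf X=A\mathbf X+\mathbf e$ with independent noise terms of arbitrary laws. We list the observed variables first. With $B=(I-A)^{-1}$, we have $O_i=\sum_kB_{ik}e_k$. The model is **faithful** if $B_{lk}\ne0$ whenever variable $k$ is an ancestor of variable $l$.

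An **additive model** consists of a directed acyclic graph on $\{1,\dots,p\}$ and equations

$$O_i=f_i(O_{\mathrm{pa}(i)},H)+e_i.$$

The $f_i$ are measurable, the hidden variable $H$ takes values in any measurable space, and $H,e_1,\dots,e_p$ are independent. Every linear model is an additive model with the same ancestry relation: substitute out the hidden variables and collect their noise terms in $H$.

A **mixture** is a finite sum $\sum_ka_k\xi_k$ with $a_k\in\mathbb R^2$ and independent real $\xi_k$, which may be constant.

**Lemma 2** *If $i\not\rightsquigarrow j$ in an additive model, then $(O_i,O_j)=(e_i,0)+Y$ with $Y$ independent of $e_i$. If the model is linear, $Y$ is a mixture. If instead $i\rightsquigarrow j$ in a faithful linear model, then $(O_i,O_j)$ is a mixture in which no $a_k$ is a multiple of $(1,0)$.*

*Proof* If $i\not\rightsquigarrow j$, both $O_j$ and $O_i-e_i$ are functions of $H$ and the noise terms other than $e_i$. These functions are linear in a linear model. For the last claim, take the nonzero vectors $a_k=(B_{ik},B_{jk})$. If $B_{ik}\ne0$, then $k$ is $i$ or an ancestor of $i$. So $k$ is an ancestor of $j$, and $B_{jk}\ne0$. ∎

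### 4.1 Noise Floors and Gaussian Components

From now on, constants count as Gaussian. A **component** of $\xi$ is a variable $U$ such that $\xi$ has the law of $U+V$ for some $V$ independent of $U$. Let $\gamma(\xi)$ be the supremum of the variances of the Gaussian components of $\xi$; see Forré [2026] for a recent treatment of Gaussian parts. It is finite, because a component of variance $v$ bounds the modulus of the characteristic function by $e^{-vt^2/2}$.

Background knowledge about the noise of the *observed* variables is a nonempty, translation-invariant set $\mathcal E$ of laws on $\mathbb R$. A model **has noise in $\mathcal E$** if the laws of $e_1,\dots,e_p$ belong to $\mathcal E$. Define

$$v(\mathcal E)=\inf\{v\ge0:\mathcal N(0,v)\in\mathrm{cl}\,\mathcal E\},\qquad\inf\emptyset=\infty.$$

The infimum is attained when it is finite. A model is **admissible** if it has noise in $\mathcal E$ and

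$$\gamma(O_i)<v(\mathcal E)\qquad(1\le i\le p).\tag{2}$$

We have $v(\mathcal E)>0$ exactly when there is a **noise floor**, meaning an $\varepsilon>0$ such that

$$\Pr\{|e-x|\le\varepsilon\}\le1-\varepsilon$$

for all real $x$ and all $e$ with law in $\mathcal E$. Flamingo models have $\gamma(O_i)=0$, so any floor that they satisfy makes them admissible. At the other extreme, if $\mathrm{cl}\,\mathcal E$ contains no Gaussian law, (2) holds automatically, even if all the hidden variables are Gaussian.

## 5 The Flamingo Model: Why a Floor Is Needed

The strict inequality in (2) cannot be made weak.

**Theorem 2** *Suppose that $\mathcal E$ consists of compactly supported, absolutely continuous laws and that $v=v(\mathcal E)<\infty$. Then orientation is not decidable among the faithful linear models with noise in $\mathcal E$ and $\gamma(O_i)\le v$ for all $i$.*

*If $v=0$, it is not decidable even among the absolutely continuous flamingo models with noise in $\mathcal E$, at most one hidden variable, and all $|B_{lk}|\le1$.*

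*Proof* Take $p=2$, since isolated observed variables can be appended. Choose independent $e_1,e_2,u_n,u_n'$ with laws in $\mathcal E$ and with $u_n,u_n'\Rightarrow\mathcal N(0,v)$. Let $M$ have independent hidden variables $Z_1,Z_2\sim\mathcal N(0,v/2)$ and equations

$$O_1=Z_1+Z_2+e_1,\qquad O_2=\tfrac12O_1+\tfrac12Z_1-\tfrac32Z_2+e_2.$$

Let $M_n$ have hidden variables $H_1=2e_1$ and $H_2=u_n'$ and equations

$$O_2=\tfrac14H_1+H_2+e_2,\qquad O_1=\tfrac1nO_2+\tfrac12H_1+u_n.$$

All these models are faithful and absolutely continuous. In $M_n$ the variables are bounded, so $\gamma(O_i)=0$. In $M$ we have $\log Ee^{sO_i}=vs^2/2+O(|s|)$, so Jensen's inequality excludes a Gaussian component of variance greater than $v$.

The variables $Z_1+Z_2$ and $Z_1-Z_2$ are independent with law $\mathcal N(0,v)$. Hence $P_{M_n}\Rightarrow P_M$. Since the orientations are opposite, Lemma 1 applies. If $v=0$, delete $Z_1$, $Z_2$ and $H_2$. All remaining noise terms are bounded and nonconstant, which gives the second claim. ∎

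Take $\mathcal E$ to be the uniform laws on intervals. Theorem 2 then contradicts part 1 of Theorem 15 of Genin and Mayo-Wilson [2024] whenever $c>1$ and $d>p$. Their proof matches the columns of a limiting mixing matrix with those of the true one. That step fails for a column whose source has become constant, as $u_n$ does here.

## 6 The Linear Case, Or: Decidability without Counting Confounders

**Theorem 3** *Let $\mathcal M$ be the class of all admissible faithful linear models, with any finite number of hidden variables and any coefficients. For every $\alpha$ there is an $\alpha$-certifier for $\mathcal M$, and it satisfies (C1) in every linear model with noise in $\mathcal E$. In particular,*

1. *the orientation question is decidable;*
2. *the three-way and ancestry questions are progressively solvable.*

*If $v(\mathcal E)>0$ and $\mathcal E$ contains a compactly supported, absolutely continuous law, then orientation is not uniformly decidable and the three-way question is not decidable.*

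For $\mathcal E$ as in Theorem 2, the two theorems give an exact threshold. Fix $0\le g<\infty$. Among faithful linear models with noise in $\mathcal E$ and all $\gamma(O_i)\le g$, orientation is decidable **if and only if** $g<v(\mathcal E)$.

Theorem 3 rests on the following result, in which the number of summands of $Y_n$ is unrestricted.

**Theorem 4** *Let $X$ be a mixture with coefficient vectors $a_1,\dots,a_r$, where $r\ge1$ and no $a_k$ is a multiple of $(1,0)$. Suppose that*

$$(U_n,0)+Y_n\Rightarrow X\qquad\text{and}\qquad U_n\Rightarrow U,$$

*where each $Y_n$ is a mixture independent of $U_n$. Then $U$ is Gaussian.*

We use three classical theorems. For the first two see Kagan et al. [1973], and for the third see Sato [1999, Theorem 9.3].

- **Cramér:** every component of a Gaussian variable is Gaussian.
- **Marcinkiewicz:** a characteristic function that is the exponential of a polynomial is Gaussian.
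- **Khinchin:** a weak limit of row sums of independent, uniformly asymptotically negligible random vectors is infinitely divisible.

Eliminating summands by finite differences goes back to Darmois and Skitovich. The progression from moments to analyticity to growth is likewise classical [Kagan et al., 1973]. To carry it out here, we shrink each source according to its closeness to the lines $\mathbb Ra_k$ and add the results into a single real variable.

### 6.1 Three Lemmas

Replace every source, and every $U_n$, by its difference with an independent copy. By Cramér's theorem, it is enough to prove Theorem 4 after this replacement. So we assume until the end of Section 6.2 that all these variables are symmetric, with nonnegative characteristic functions. Write $\varphi_\xi$ for the characteristic function of $\xi$, and put $\eta(\xi)=E\min(\xi^2,1)$.

The first lemma is a standard separation of large and negligible summands.

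**Lemma 3** *There are unit vectors $b_0=(1,0),b_1,\dots$, independent symmetric variables $\xi_0=U,\xi_1,\dots$ with $\sum_m\eta(\xi_m)<\infty$, a quadratic form $Q$, and a Lévy measure $\Lambda$ such that*

$$\varphi_X(t)=\prod_{m\ge0}\varphi_{\xi_m}(b_m\cdot t)\,\exp\Big(-Q(t)+\int(\cos(t\cdot x)-1)\,\Lambda(dx)\Big).\tag{3}$$

*Proof* Write $Y_n=\sum_{m\ge1}b_{nm}\xi_{nm}$ with unit vectors $b_{nm}$. Pad the sum with zero variables and order it so that $\eta(\xi_{nm})$ is nonincreasing in $m$.

On a fixed small disc, $\varphi_{Y_n}\ge1/2$ for large $n$. There we have $\sum_m(1-\varphi_{\xi_{nm}}(b_{nm}\cdot t))\le\log2$. Averaging over the disc gives $\sum_m\eta(\xi_{nm})\le C$, and hence $\eta(\xi_{nm})\le C/m$.

By symmetry, every subsum $T$ of $X_n=(U_n,0)+Y_n$ satisfies $\Pr\{|T|>x\}\le2\Pr\{|X_n|>x\}$. So the subsums form a tight family. Pass to a subsequence along which $b_{nm}\to b_m$ and $\xi_{nm}\Rightarrow\xi_m$ for every $m$, and take the $\xi_m$ independent. Then $\sum_m\eta(\xi_m)<\infty$, and $\sum_mb_m\xi_m$ converges by the three-series theorem.

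If $l_n\to\infty$ slowly enough, the first $l_n$ terms of $Y_n$ sum to a vector converging weakly to $\sum_{m\ge1}b_m\xi_m$. The remaining terms are uniformly asymptotically negligible, and their sums are tight. Along a subsequence these sums converge to a symmetric infinitely divisible law. Its Lévy–Khinchin formula gives (3). ∎

Choose unit vectors $h_k\perp a_k$ and put

$$q(x)=\prod_{k=1}^r(h_k\cdot x)^2.$$

By hypothesis, $q(b_0)>0$.

**Lemma 4** *Let $F$ be a homogeneous polynomial of even degree $N\ge4$ that is divisible by $q$. Then*

$$\sum_m|F(b_m)|\,E\xi_m^N+\int|F|\,d\Lambda<\infty,\qquad\sum_mF(b_m)\kappa_N(\xi_m)+\int F\,d\Lambda=0.$$

*Here $\kappa_N$ is the $N$th cumulant, and terms with $F(b_m)=0$ are omitted.*

*Proof* Powers of linear forms span the homogeneous polynomials of each degree. So we may assume that $F(x)=\prod_{l=1}^n(h_l\cdot x)^2$, where $N=2n$ and $h_{r+1},\dots,h_n$ are further unit vectors. Constants $C$ in this proof depend only on $N$.

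Let $T_h$ denote translation by $h$. For $0<\tau\le1/n$, define

$$\Delta_\tau G=\Big(\frac3{\tau^2}\Big)^n\int_{[0,1]^n}\Big[\prod_{l=1}^n(2-T_{\tau u_lh_l}-T_{-\tau u_lh_l})G\Big](0)\,du.$$

This functional uses only the values of $G$ on $|t|\le n\tau$. It annihilates quadratic polynomials and every function of a single $a_k\cdot t$. Applied to $e^{\mathrm it\cdot x}$, it gives

$$W_\tau(x)=\prod_{l=1}^n\frac6{\tau^2}\Big(1-\frac{\sin(\tau h_l\cdot x)}{\tau h_l\cdot x}\Big).$$

We have $0\le W_\tau\le F$, and $W_\tau\to F$ as $\tau\to0$. Also, $W_\tau(x)$ lies between two positive constant multiples of $\prod_l\min((h_l\cdot x)^2,\tau^{-2})$.

*An estimate for one source.* We claim that, for a unit vector $b$ and symmetric $\xi$ with $\eta(\xi)$ below a constant depending only on $N$,

$$\big|\Delta_\tau[\log\varphi_\xi(b\cdot t)]-EW_\tau(\xi b)\big|\le C\eta(\xi)\big(EW_\tau(\xi b)+1\big).\tag{4}$$

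If $F(b)=0$, the left side vanishes. Otherwise put $V(y)=W_\tau(yb)/F(b)$. The bounds on $W_\tau$ give

$$V(y)\le y^N,\qquad V(y_1+\dots+y_j)\le Cj^N\sum_{l=1}^jV(y_l).\tag{5}$$

Fix an even Schwartz function $\chi$ whose Fourier transform is one on $[-1,1]$. Let $f(y)=E\chi(y-\xi)-\chi(y)$, so that $\hat f=\varphi_\xi-1$ on that interval. By symmetry,

$$f(y)=\tfrac12E[\chi(y-\xi)+\chi(y+\xi)-2\chi(y)],$$

and therefore $\|f\|_1\le C\eta(\xi)$. By (5), $\int V|f|\le C(EV(\xi)+1)$. Applying (5) once more,

$$\big|\Delta_\tau[\hat f(b\cdot t)^j]\big|=F(b)\Big|\int Vf^{*j}\Big|\le Cj^{N+1}\|f\|_1^{j-1}F(b)\big(EV(\xi)+1\big).$$

When $\|f\|_1\le1/2$, expand $\log\varphi_\xi=\sum_{j\ge1}(-1)^{j-1}\hat f^j/j$ on $[-1,1]$. The first term contributes $EW_\tau(\xi b)$. Summing the bounds for $j\ge2$ and using $F(b)\le1$ proves (4).

*Summing over sources.* Both assertions of the lemma are unchanged if all variables are multiplied by one positive constant and $\Lambda$ is rescaled accordingly. By dominated convergence, a small constant makes $\sum_m\eta(\xi_m)$ as small as we wish. So assume that (4) holds for every $\xi_m$, with $C\eta(\xi_m)\le1/2$.

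Take logarithms in (3). The series converges uniformly near zero, and $\Delta_\tau\log\varphi_X=0$ for small $\tau$. Thus

$$0=\sum_m\Delta_\tau[\log\varphi_{\xi_m}(b_m\cdot t)]+\int W_\tau\,d\Lambda.\tag{6}$$

Together with (4), this yields

$$\tfrac12\sum_mEW_\tau(\xi_mb_m)+\int W_\tau\,d\Lambda\le C\sum_m\eta(\xi_m).$$

Fatou's lemma gives the first assertion. By (4), the $m$th term of (6) is bounded in modulus by $\frac32F(b_m)E\xi_m^N+C\eta(\xi_m)$, which is summable. As $\tau\to0$, that term tends to $F(b_m)\kappa_N(\xi_m)$. Dominated convergence gives the second assertion. ∎

**Lemma 5** *Let $L$ be a positive even integer. If $S$ has all moments and $\kappa_{Ln}(S)=0$ for all $n\ge1$, then $Ee^{s|S|}<\infty$ for some $s>0$.*

*Proof* Put $u_j=E|S|^j/j!$. Fix a multiple $N$ of $L$, and let $a(s)=\max_{1\le j\le N}j^2u_js^j$. Suppose that $a(s)\le1/14$.

For a multiple $J\le N$ of $L$, the coefficient of $z^J$ in the formal logarithm of $\sum_jES^jz^j/j!$ vanishes. Since $\sum_{0<j<J}j^{-2}(J-j)^{-2}\le7J^{-2}$ for every $J$, it follows that

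$$u_Js^J\le\sum_{l\ge2}\ \sum_{\substack{j_1+\dots+j_l=J\\ j_1,\dots,j_l\ge1}}\ \prod_{k=1}^lu_{j_k}s^{j_k}\le J^{-2}\sum_{l\ge2}7^{l-1}a(s)^l\le14J^{-2}a(s)^2.$$

Now let $j=J+\theta L$ lie between two such multiples $J$ and $J+L$. We have $J!^{1-\theta}(J+L)!^\theta\le2^Lj!$, so Hölder's inequality gives $u_j\le2^Lu_J^{1-\theta}u_{J+L}^\theta$. Hence

$$j^2u_js^j\le Ca(s)^2\qquad(L\le j\le N),\qquad C=56\cdot2^L.$$

Let $\delta=1/(2C)$. Choose $s_0>0$, independently of $N$, so that $j^2u_js_0^j\le\delta/2$ for $1\le j<L$. If $a(s_0)\ge\delta$, continuity gives an $s\le s_0$ with $a(s)=\delta$. But the bounds just proved then give $a(s)\le\delta/2$. So $a(s_0)<\delta$ for every $N$, and $\sum_ju_js_0^j$ converges. ∎

### 6.2 Limits of Mixtures

*Proof (Theorem 4)* Discard the indices $m$ with $q(b_m)=0$, and restrict $\Lambda$ to $\{q>0\}$. This does not affect Lemma 4, and the index $0$ remains.

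*Step 1: reduction to one variable.* Put

$$L=2r+2,\qquad\lambda(x)=q(x/|x|)^{1/L},\qquad y(x)=\lambda(x)|x|,\qquad\zeta_m=\lambda(b_m)\xi_m.$$

Then $\lambda\le1$, and $y(x)^L=|x|^2q(x)$ is a polynomial. Let $S=\sum_m\zeta_m+Z$, where $Z$ is independent of the $\zeta_m$ and

$$\log\varphi_Z(s)=\int(\cos(sy)-1)\,d\Lambda.$$

Apply Lemma 4 to $F=y^{Ln}$. It shows that $\sum_mE\zeta_m^N+\int y^Nd\Lambda$ is finite when $L$ divides $N$. Since $\sum_m\eta(\zeta_m)+\int\min(y^2,1)\,d\Lambda<\infty$, it is finite for all even $N\ge2$. The cumulants of the partial sums of $S$ therefore converge, and so do their moments. By uniform integrability, $S$ has all moments and its cumulants are these limits. The identity in Lemma 4 now gives

$$\kappa_{Ln}(S)=0\qquad(n\ge1).$$

Let $\Phi(z)=Ee^{zS}$ and $\rho=\sup\{s:\Phi(s)<\infty\}$. By Lemma 5, $\rho>0$. The even function $\Phi$ is analytic in the strip $|\mathrm{Re}\,z|<\rho$. If $\Omega$ is the group of $L$th roots of unity, the vanishing cumulants give

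$$\prod_{\omega\in\Omega}\Phi(\omega z)=1\qquad(|z|<\rho).\tag{7}$$

Write $\Phi_m(z)=Ee^{z\zeta_m}$. In the strip,

$$\Phi(z)=\prod_m\Phi_m(z)\,\exp\int(\cosh(zy)-1)\,d\Lambda.\tag{8}$$

For real $z$, the partial products are at most $\Phi(z)$ by symmetry of the remaining sum, and Fatou's lemma gives the reverse inequality. For $z$ in a compact subset of the strip, there are $C$ and $s<\rho$ such that $|\cosh(zu)-1|\le C(\cosh(su)-1)$ for all real $u$. Thus $\sum_m|\Phi_m-1|$ and the integral converge locally uniformly, and (8) extends to the strip.

By (7) and (8), no $\Phi_m$ vanishes in the disc $|z|<\rho$. Let $K_m$ be its analytic logarithm there, with $K_m(0)=0$. Each $K_m$ is even, and nonnegative on the real axis. The series $\sum_m|K_m|$ converges locally uniformly in the disc.

*Step 2: $\rho=\infty$.* Suppose that $\rho$ is finite. By (7) and evenness, $\Phi G=1$ in the disc, where

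$$G(z)=\prod_{\omega\in\Omega,\ \mathrm{Im}\,\omega>0}\Phi(\omega z).$$

The function $G$ is analytic near $\rho$. The Taylor series of $\Phi$ has nonnegative coefficients and radius $\rho$, so $\rho$ is a singular point by Pringsheim's theorem. Therefore $G(\rho)=0$, and

$$\Phi(s)\to\infty\qquad\text{as }s\uparrow\rho.\tag{9}$$

Let $J$ be the set of $m$ such that $\Phi_m(\omega\rho)=0$ for some nonreal $\omega\in\Omega$. By (8), $J$ is finite and nonempty. For nonreal $\omega$, the closed segment from $0$ to $\omega\rho$ lies in the strip, and no $\Phi_m$ with $m\notin J$ vanishes on it. Hence

$$\sup_{0\le s<\rho}\Big(\sum_{m\notin J}|K_m(\omega s)|+\int|\cosh(\omega sy)-1|\,d\Lambda\Big)<\infty.\tag{10}$$

We next choose weights that cancel the terms in $J$. Call the lines $\mathbb Rb_m$, $m\in J$, *exceptional*, and fix one of them, $\mathbb Rb$. Let $w(x)$ be the product of the factors $(h\cdot x)^2/|x|^2$, with one unit normal $h$ for each of the other exceptional lines. Put

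$$\theta(x)=\frac{\lambda(x)}{\lambda(b)},\qquad\beta_\omega(x)=\frac1L\sum_{j=0}^{L-1}(\omega\theta(x))^j.$$

These functions are bounded. So

$$\Psi(z)=\sum_{\omega\in\Omega}\Big(\sum_mw(b_m)\beta_\omega(b_m)K_m(\omega z)+\int w\beta_\omega\,(\cosh(\omega zy)-1)\,d\Lambda\Big)$$

is even and analytic in $|z|<\rho$.

We claim that $\Psi$ is a polynomial. For even $N>0$, write $N+j=Ln$ with $0\le j<L$. Then $j$ is even and $\sum_\omega\beta_\omega\omega^N=\theta^j$. Consequently

$$\lambda(b)^j\,\Psi^{(N)}(0)=\sum_mF(b_m)\kappa_N(\xi_m)+\int F\,d\Lambda,\qquad F=w\lambda^jy^N=w\,q^n|x|^{2n-j}.$$

For large $N$, the power of $|x|$ clears the denominator of $w$. Then $F$ is a homogeneous polynomial of degree $N$ divisible by $q$, and Lemma 4 gives $\Psi^{(N)}(0)=0$. This proves the claim. In particular, $\Psi(s)$ is bounded as $s\uparrow\rho$.

For $m\in J$ and nonreal $\omega$, we have $w(b_m)\beta_\omega(b_m)=0$, because either $w(b_m)=0$ or $\theta(b_m)=1$. By (10), the nonreal roots thus make a bounded contribution to $\Psi(s)$. The contribution of $\omega=\pm1$ must then be bounded too. Since

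$$\beta_1+\beta_{-1}=\frac2L\big(1+\theta^2+\dots+\theta^{L-2}\big)\ge\frac2L,$$

we obtain

$$\sup_{0\le s<\rho}\Big(\sum_mw(b_m)K_m(s)+\int w\,(\cosh(sy)-1)\,d\Lambda\Big)<\infty.$$

Add these bounds over the exceptional lines. The sum of the corresponding weights $w$ is continuous and strictly positive on the unit circle, so it is bounded away from zero. By (8), $\log\Phi(s)$ is bounded as $s\uparrow\rho$. This contradicts (9).

*Step 3: growth.* By Step 2 and (7), $\Phi=e^K$ for an entire function $K$ with $K(0)=0$ and $\sum_\omega K(\omega z)=0$. Choose $0<\sigma<1$ such that $|\mathrm{Re}\,\omega|<\sigma$ for all nonreal $\omega\in\Omega$.

Since $|\Phi(z)|\le\Phi(\mathrm{Re}\,z)$, for each $s>0$ the function

$$z\mapsto K(\sigma s)-\mathrm{Re}\,K(sz)$$

is nonnegative and harmonic on $|\mathrm{Re}\,z|<\sigma$. Its value at zero is $K(\sigma s)$. Harnack's inequality gives $-\mathrm{Re}\,K(\omega s)\le CK(\sigma s)$ for nonreal $\omega$, with $C$ independent of $s$. Hence

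$$2K(s)=-\sum_{\omega\ne\pm1}\mathrm{Re}\,K(\omega s)\le CL\,K(\sigma s).$$

Iterating, $K(s)$ grows at most polynomially as $s\to\infty$. Since $\mathrm{Re}\,K(z)\le K(|z|)$, the Borel–Carathéodory inequality shows that $K$ is a polynomial. By Marcinkiewicz's theorem, $S$ is Gaussian. By Cramér's theorem, so is its component $\zeta_0=\lambda(b_0)U$. Finally, $\lambda(b_0)>0$. ∎

### 6.3 Decidability

One compactness lemma connects Theorem 4 to the threshold (2).

**Lemma 6** *Suppose that $X_n=(U_n,0)+Y_n\Rightarrow X$, where $U_n$ has law in $\mathcal E$ and is independent of $Y_n$. After moving constants from $U_n$ to $Y_n$ and passing to a subsequence, $U_n\Rightarrow U$, and $X$ has the law of $(U,0)+Y$ with $Y$ independent of $U$. If the first coordinate of $X$ has $\gamma<v(\mathcal E)$, then $U$ is not Gaussian.*

*Proof* Translate $U_n$ to have median zero. With primes denoting independent copies, the symmetrization inequalities give

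$$\Pr\{|U_n|>x\}\le2\Pr\{|U_n-U_n'|>x\}\le4\Pr\{|X_n-X_n'|>x\}.$$

So $(U_n)$ is tight, and hence so is $(Y_n)$. Take subsequential limits. The law of $U$ lies in the translation-invariant set $\mathrm{cl}\,\mathcal E$. If $U$ were Gaussian, it would be a Gaussian component of the first coordinate with variance at least $v(\mathcal E)$. ∎

*Proof (Theorem 3)* Let $\mathcal K$ consist of the laws of $(U,0)+Y$, where $U$ has law in $\mathcal E$ and $Y$ is an independent mixture. By Lemma 2, every linear model with noise in $\mathcal E$ satisfies condition 1 of Theorem 1.

Suppose that $M\in\mathcal M$ has $i\rightsquigarrow j$ and $P_M^{ij}\in\mathrm{cl}\,\mathcal K$. Lemma 6 gives a sequence $(U_n,0)+Y_n\Rightarrow(O_i,O_j)$ in which the $Y_n$ are mixtures and $U_n$ has a non-Gaussian limit. By Lemma 2 and Theorem 4, that limit is Gaussian. This contradiction proves condition 2, and Theorem 1 supplies the certifier.

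For the last assertion, let $M_0$ have no edges and give each noise term the compactly supported, absolutely continuous law in $\mathcal E$. Add an edge with coefficient $1/n$ between $O_i$ and $O_j$, in either direction. All these models lie in $\mathcal M$, and both sequences of laws converge to $P_{M_0}$. By Lemma 1, the three-way question is not decidable. By the same lemma, a uniformly consistent method for orientation would at some sample size give each orientation probability at least $2/3$ under $M_0$, which is impossible. ∎

The events in (1) do not depend on $\mathcal K$. So the error guarantee holds simultaneously for all floors that the true model satisfies, and an investigator may report for each ancestral claim the floors under which the data support it.

## 7 The Nonlinear Case

The decomposition $(e_i,0)+Y$ in Lemma 2 holds for every additive model, but $Y$ can now be any random vector. We need a tail condition and a counterpart of faithfulness.

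Call a model **light-tailed** if $\log^+\log Ee^{s|O_i|}=o(s)$ as $s\to\infty$, for every $i$. Bounded and sub-Gaussian variables qualify. Poisson variables just fail, since for them the left side grows linearly.

Call a model with all exponential moments **complete** if, whenever $i\rightsquigarrow j$, there is no $z\in\mathbb C$ such that $E[e^{zO_i}\mid O_j]=0$ almost surely. This is the completeness condition of instrumental variable theory [Newey and Powell, 2003], imposed only on exponentials. Equivalently, for no $z$ does $Ee^{zO_i+\mathrm itO_j}$ vanish for all real $t$.

**Theorem 5** *Let $\mathcal M$ be the class of all admissible, light-tailed, complete additive models. All the conclusions of Theorem 3 hold for $\mathcal M$. Moreover, the certifier satisfies (C1) in every additive model with noise in $\mathcal E$, whatever its tails, mechanisms and confounding.*

The next lemma shows that completeness extends linear faithfulness.

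**Lemma 7** *Suppose that $(O_i,O_j)$ has all exponential moments and is a finite sum of independent vectors $(g_k(W_k),W_k)$, with $g_k$ measurable. Then the completeness condition holds for this pair. In particular, every light-tailed faithful linear model is complete.*

*Proof* The independent summands inherit all exponential moments. For fixed $z$,

$$Ee^{zO_i+\mathrm itO_j}=\prod_kEe^{zg_k(W_k)+\mathrm itW_k}.$$

The $k$th factor is entire in $t$ and is the Fourier transform of the nonzero measure $e^{zg_k(w)}P_{W_k}(dw)$. So the product does not vanish for all real $t$. The last claim follows from Lemma 2. ∎

For a nonlinear example, take a real confounder $H$ and

$$O_1=g(H)+e_1,\qquad O_2=\beta O_1+h(H)+e_2,\qquad\beta\ne0.$$

If the model is light-tailed and $\beta g+h$ is injective, it is complete.

We also use a theorem of Ostrovskii [1962], reproved by Eremenko and Fryntov [2021]: *if $\Phi(z)=Ee^{zU}$ is entire, has no zeros, and satisfies $\log^+\log^+\max_{|z|\le s}|\Phi(z)|=o(s)$, then $U$ is Gaussian.*

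*Proof (Theorem 5)* Let $\mathcal K$ consist of the laws of $(U,0)+Y$, where $U$ has law in $\mathcal E$ and $Y$ is any independent random vector. By Lemma 2, every additive model with noise in $\mathcal E$ satisfies condition 1 of Theorem 1.

Suppose that $M\in\mathcal M$ has $i\rightsquigarrow j$ and $P_M^{ij}\in\mathrm{cl}\,\mathcal K$. By Lemma 6, $(O_i,O_j)$ has the law of $(U,0)+(Y^1,Y^2)$, with independent summands and non-Gaussian $U$. Both $U$ and $Y^1$ have all exponential moments. For $s=\mathrm{Re}\,z$, Jensen's inequality gives

$$|Ee^{zU}|\le Ee^{sU}\le e^{-sEY^1}Ee^{sO_i}.$$

So $U$ meets Ostrovskii's growth condition, and $Ee^{zU}=0$ for some $z$. For that $z$ and every real $t$,

$$Ee^{zO_i+\mathrm itO_j}=Ee^{zU}\,Ee^{zY^1+\mathrm itY^2}=0.$$

This contradicts completeness. Hence condition 2 holds and Theorem 1 applies. By Lemma 7, the examples used for the negative assertions of Theorem 3 also belong to the present class. ∎

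The linear theorem needed no tail condition. Here, $o(s)$ cannot even be relaxed to $O(s)$. The construction below uses the observation of Lévy [1937] that the exponential of a polynomial with a negative coefficient can have nonnegative coefficients.

**Theorem 6** *There are a flamingo model with $1\rightsquigarrow2$ and an additive model with $2\rightsquigarrow1$ that have the same observed law. Both are complete and admissible for a common $\mathcal E$, and both satisfy $\log^+\log Ee^{s|O_i|}=O(s)$.*

*Proof* Let $J=\{-2,-1,1,2\}$. Take independent Poisson variables $V$ and $N_{xy}$ of mean one, where $(x,y)\in\{0,1\}\times J$. Put $T=\sum_{x,y}(x,y)N_{xy}$.

Define a linear model with hidden variables $H_y=N_{1y}$ for $y\in\{-2,-1,2\}$, noise terms $e_1=N_{11}+V$ and $e_2=\sum_{y\in J}yN_{0y}$, and equations

$$O_1=\sum_yH_y+e_1,\qquad O_2=O_1+\sum_y(y-1)H_y+e_2.$$

Then $(O_1,O_2)=T+(V,V)$. The model is faithful, and every linear combination of its noise terms is discrete. So it is a flamingo model.

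Let $\nu$ be counting measure on $\{0,1\}\times J$, let $\delta$ be the unit mass at $(1,0)$, and let $\mu=\nu-\delta/4$. Products of measures denote convolutions. Since $J\cup\{0\}\subseteq J+J$ and $0\in J+J+J$,

$$\nu\delta\le\nu^2,\qquad\delta\le\nu^2,\qquad\delta^3\le\nu^3.$$

It follows that

$$\mu^2\ge\tfrac12\nu^2,\qquad\mu+\tfrac12\mu^2\ge0,\qquad\mu^3\ge\big(1-\tfrac34-\tfrac1{64}\big)\nu^3\ge0.$$

Every higher power is a product of squares and cubes. So $\exp\mu$ is a nonnegative measure, which we normalize to be the law of a vector $(G_1,G_2)$.

The law of $T$ is proportional to $\exp\nu=\exp\mu\,\exp(\delta/4)$. Thus $T$ has the law of $(G_1,G_2)+(U,0)$, with $U$ an independent Poisson variable of mean $1/4$. Taking $V$ independent of both, the additive model

$$O_2=G_2+V,\qquad O_1=O_2+(G_1-G_2)+U$$

has the same observed law as the linear one.

Each $O_i$ is compound Poisson with bounded jumps. This gives the tail bound. It also shows that $Ee^{zO_i}$ has no zeros, so both models are complete. Finally, let $\mathcal E$ consist of the translates of the laws of $e_1,e_2,U,V$. Then $v(\mathcal E)=\infty$, so both models are admissible. ∎

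## 8 Conclusion

To control the chance of misorienting a causal relation in a linear model, one does not need to know how many confounders there are or how strong they can be. One does need to know that each observed variable has some noise of its own. Given that floor, ancestry in faithful models is decidable whenever the Gaussian components of the observed variables lie below $v(\mathcal E)$, and this threshold is sharp. Below Poisson tails, the same holds for complete additive models with arbitrary confounding.

These results concern what is statistically possible. Our certifiers use a distance to an infinite-dimensional set, and we give neither an efficient way to compute it nor an explicit lower bound on it. Both problems remain open.
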